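# When a Finite Automaton Is Exactly Optimal in Almost Every Random Environment with $n$ States

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The environment considered here is a probabilistic automaton with $n$ states and at least two inputs. Its states are divided into penalty and nonpenalty states, and only this output is observed. We ask whether a finite automaton, chosen for the given environment, can attain exactly the least limiting penalty ratio available to strategies with unlimited memory.

If one of the two classes consists of a single state, a finite deterministic automaton does so for almost all transition probabilities, however large the other class is. The exceptions lie in a closed set of Hausdorff codimension at least one. If both classes have at least two states, there is an open set of environments in almost all of which no finite automaton, deterministic or probabilistic, is optimal. The first result follows from an entropy argument showing that optimal input sequences are typically eventually periodic.

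## 1. INTRODUCTION

The study of finite automata in random environments goes back to Tsetlin [1]. In suitable stationary environments, his automata approach the least possible penalty ratio as their memory grows. Tsuji, Mizumoto, Toyoda and Tanaka [2] gave the environment a memory of its own by taking it to be a probabilistic automaton. They proved expediency for two states, under an isolation condition and further restrictions, and left the case of more states open.

Such environments are now treated as partially observable Markov decision processes. For a given environment, finite memory suffices to come within any positive tolerance of the optimum [3, 4]. Exact optimality is less well understood. Sondik [5] obtained finite exact solutions of discounted problems whose optimal policy is assumed to be "finitely transient." Restricted memory fails in particular examples [6, 7], and exact planning is undecidable in general [8]. These results leave open whether exact finite solutions are the rule or the exception.

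A related question in ergodic optimization is whether optimal orbits are typically periodic [9]. This is known for special families with a Sturmian structure [10], and in infinite-dimensional spaces of cost functions [11, 12]. Neither approach applies directly here: an environment need not have any order structure, and it has only finitely many parameters to perturb.

This paper determines, for every $n$, the output functions for which almost every environment admits an optimal finite automaton. They are exactly those having a single penalty state or a single nonpenalty state (Theorems 2 and 3). The positive result needs no isolation condition. The optimal automaton depends on the environment, but remains optimal under small changes of it. Theorem 1, on which this rests, also gives typical eventual periodicity for discounted control without observations.

Three ideas are borrowed. Excluding parameters by counting itineraries is familiar from piecewise contractions [13]. Drawing two futures independently given one past is used in [14]. The covering construction of Section 5 is of the type introduced in [15]. The main new step is Lemma 4, which excludes parameters without any prior bound on the entropy of the optimal sequences.

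## 2. THE INTERACTION BETWEEN A FINITE AUTOMATON AND AN $n$-STATE ENVIRONMENT

**Definition 1.** An *environment* $C$ consists of

1. a set $U$ of $k\ge2$ inputs;
2. a set $T$ of $n$ states, with an initial distribution;
3. a stochastic matrix $P(u)$ of order $n$ for each $u\in U$;
4. an output function $g$ from $T$ onto $\{0,1\}$.

On receiving $u$, the environment moves according to $P(u)$ and emits the value of $g$ at its new state. The output 1 is a penalty.

Put $T_x=g^{-1}(x)$ and $n_x=|T_x|$. We keep everything except the matrices fixed. Thus $C$ ranges over a polytope of dimension $N=kn(n-1)$, and "almost every" refers to Lebesgue measure on it. The model of [2] has $k=2$ and $n_0=n_1=1$.

**Definition 2.** A *strategy* $A$ chooses each input, possibly at random, from the preceding inputs and outputs. Its *limiting penalty ratio* is
$$M(A,C)=\liminf_{t\to\infty}\frac1t\,E[\text{number of penalties in the first }t\text{ trials}].$$
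It is *optimal* if no strategy has a smaller ratio. A *finite automaton* is a strategy with finitely many states. Each state prescribes an input for $C$. The next state is chosen from the present state and the output of $C$ by a fixed rule, deterministic or probabilistic.

We write $\zeta=\cdots\zeta_{-1}\zeta_0$ for a left-infinite sequence and $\xi=\xi_1\xi_2\cdots$ for a right-infinite one. The norm $|\cdot|$ of a row vector is its $\ell^1$ norm, and $\mathbf 1$ is the column of ones. For matrices $M_a$ indexed by a finite alphabet and a word $w=a_1\cdots a_r$, put
$$M_w=M_{a_1}\cdots M_{a_r},\qquad F_w(b)=\frac{bM_w}{bM_w\mathbf 1}.\tag{2.1}$$
The following fact is standard. We include a proof because its uniformity is needed.

**LEMMA 1.** *Let the square matrices $M_a(\theta)$ have positive entries which are real-analytic in $\theta$. Then*
$$b_\theta(\zeta)=\lim_{r\to\infty}F_{\zeta_{-r+1}\cdots\zeta_0}(b)$$
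*exists and does not depend on the probability vector $b$. Every $\theta_0$ has a complex neighborhood on which these functions are holomorphic and uniformly bounded. There the convergence has error $O(\lambda^r)$ for some $\lambda<1$, uniformly in $\zeta$ and $b$.*

*Proof.* By Birkhoff's contraction theorem [16], at $\theta_0$ the normalized rows $R_i$ of $M_w$ differ by $O(\tau^{|w|})$ for some $\tau<1$. The row sums $s_i$ have bounded ratios, because the first factor is positive. Since
$$F_w(b)-R_1=\frac{\sum_i b_is_i(R_i-R_1)}{\sum_i b_is_i},$$
the derivative of $F_w$ on the simplex is $O(\tau^{|w|})$. Choose $L$ so that its norm is at most $1/4$ when $|w|=L$.

By continuity, this norm is at most $1/2$ for complex $\theta$ near $\theta_0$, on a $\rho$-neighborhood $\Omega$ of the simplex in the complex hyperplane $b\mathbf 1=1$. Restrict $\theta$ further so that every $F_w$ with $|w|\le L$ maps the simplex into its $\rho/2$-neighborhood. The maps with $|w|=L$ are then contractions of the convex set $\Omega$ into itself. Cutting $\zeta$ into blocks of length $L$ gives all the assertions. ∎

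## 3. THE OPTIMAL INPUT SEQUENCES

In this section we study input sequences applied during a period in which the output does not change.

**Definition 3.** Let $\Theta\subset\mathbb R^p$ be open and connected. For $u\in U$, let $M_u(\theta)$ be a positive $d\times d$ matrix with row sums less than 1, and let $c_u(\theta)$ be a real column vector. Both are assumed real-analytic on $\Theta$. Put
$$v_\theta(\xi)=\sum_{t\ge1}M_{\xi_1}\cdots M_{\xi_{t-1}}c_{\xi_t}.\tag{3.1}$$
A sequence $\xi$ is *best* for a probability vector $b$ if it maximizes $b\,v_\theta(\xi)$. The family is *separating* if none of the functions
$$\Delta_{\zeta,\xi,\xi'}(\theta)=b_\theta(\zeta)\bigl(v_\theta(\xi)-v_\theta(\xi')\bigr),\qquad \xi_1\ne\xi_1',\tag{3.2}$$
vanishes identically on $\Theta$.

Best sequences exist by compactness. By (3.1), if $w\xi$ is best for $b$, then $\xi$ is best for $F_w(b)$.

The series (3.1) converges geometrically on a complex neighborhood of any $\theta_0$. By Lemma 1, the functions (3.2) are therefore holomorphic and uniformly bounded on a complex ball about $\theta_0$. Call the last $r$ letters of $\zeta$, together with the first $r$ letters of $\xi$ and of $\xi'$, the *$r$-truncation* of the triple. There are constants $K$ and $\lambda<1$ such that, on this ball,
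$$|\Delta-\tilde\Delta|\le K\lambda^r\quad\text{whenever the two triples have the same $r$-truncation.}\tag{3.3}$$

**LEMMA 2.** *For a separating family, every $\theta_0$ has a real ball $B$ about it and a number $\alpha>0$ with the following property. For small $\epsilon$, each set $\{\theta\in B:|\Delta(\theta)|\le\epsilon\}$ meets*
$$O\bigl(\rho^{1-p}\log(1/\epsilon)\bigr)$$
*cubes of the grid of side $\rho=\epsilon^\alpha$, uniformly over the functions (3.2).*

*Proof.* Each $\Delta$ has a nonzero Taylor series at $\theta_0$, since $\Theta$ is connected. Hence $\partial_e^j\Delta(\theta_0)\ne0$ for some direction $e$ and some $j\ge0$. By (3.3), the functions $\Delta$ form a compact family. Cauchy's estimates and a finite covering therefore give $a>0$, $j_0\ge1$ and a ball $B$ such that each $\Delta$ satisfies $|\partial_e^j\Delta|\ge a$ throughout $2B$, for some unit vector $e$ and some $j\le j_0$.

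If $|f^{(j)}|\ge a$ on an interval and $j\ge1$, divided differences show that $\{|f|\le\epsilon\}$ has length $O((\epsilon/a)^{1/j})$. Integrating over lines parallel to $e$, with $\alpha=1/j_0$, we obtain
$$\operatorname{vol}\{\theta\in2B:|\Delta|\le3\epsilon\}=O(\epsilon^\alpha).\tag{3.4}$$

If $B$ is small enough, $\Delta$ is approximated within $\epsilon$ on $2B$ by a Taylor polynomial $R$ of degree $O(\log(1/\epsilon))$. A cube meeting the set in the lemma either lies in the set (3.4) or meets the zero set of $R^2-4\epsilon^2$. There are $O(\rho^{1-p})$ cubes of the first kind.

By (3.4), the polynomial $R^2-4\epsilon^2$ is not zero. Wongkew's theorem [17] states that, within a fixed ball, the $\rho$-neighborhood of the zero set of a nonzero real polynomial of degree $q\le1/\rho$ has volume $O(q\rho)$. This gives the required bound for the cubes of the second kind. ∎

**Definition 4.** A *subshift* is a closed shift-invariant set $Y\subset U^{\mathbb Z}$. Its *entropy* $h(Y)$ is the exponential growth rate of the number of its words of length $r$. A *fork* of $Y$ is a triple $(\zeta,\xi,\xi')$ such that $\zeta\xi\in Y$, $\zeta\xi'\in Y$ and $\xi_1\neq\xi_1'$.

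The next lemma says that a subshift with one fork has, on the exponential scale, as many truncated forks as it has triples of words.

**LEMMA 3.** *Suppose that $Y$ has a fork, and let $\sigma>0$. For all large $r$, the forks of $Y$ have at least $e^{3(h(Y)-\sigma)r}$ different $r$-truncations.*

*Proof.* We may assume $h=h(Y)>0$. A subshift carries an ergodic measure $\mu$ of entropy $h$ [18]. Draw $\zeta$ from the distribution of the past under $\mu$. Then draw $\xi$ and $\xi'$ independently from the conditional distribution of the future given $\zeta$. Both $\zeta\xi$ and $\zeta\xi'$ have distribution $\mu$. The conditional entropy of $\xi_1$ given $\zeta$ is $h>0$, so the triple is a fork with some probability $\kappa>0$.

Consider the three numbers
$$\mu[\zeta_{-r+1}\cdots\zeta_0],\qquad \mu(\xi_1\cdots\xi_r\mid\zeta),\qquad \mu(\xi'_1\cdots\xi'_r\mid\zeta).$$
Each is at most $e^{-(h-\sigma/2)r}$ with probability tending to 1. For the first, this is the Shannon–McMillan theorem. For the others, it is the ergodic theorem applied to $-\log\mu(\xi_1\mid\zeta)$.

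For large $r$, the event that the triple is a fork and satisfies all three bounds has probability at least $\kappa/2$. By conditional independence, any one truncation contributes at most $e^{-3(h-\sigma/2)r}$ to this probability. The lemma follows. ∎

Let $Y(\theta)$ be the set of two-sided sequences $\omega$ such that, for every $t$, the future $\omega_{t+1}\omega_{t+2}\cdots$ is best for $b_\theta(\cdots\omega_{t-1}\omega_t)$. This is a subshift. Each of its forks satisfies $\Delta_{\zeta,\xi,\xi'}(\theta)=0$.

**LEMMA 4.** *For a separating family, the set of $\theta$ for which $Y(\theta)$ has a fork has Hausdorff dimension at most $p-1$.*

*Proof.* It suffices to work in a ball $B$ on which Lemma 2 and (3.3) hold. Fix $\sigma>0$.

For a nonempty set $\Lambda$ of words of a common length $l$, put $H=l^{-1}\log|\Lambda|$. Let $E_\Lambda$ consist of those $\theta\in B$ for which

1. $Y(\theta)$ has a fork;
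2. all words of length $l$ in $Y(\theta)$ belong to $\Lambda$;
3. $h(Y(\theta))\ge H-\sigma$.

By the definition of entropy, these countably many sets cover all parameters in $B$ having a fork.

Let $r$ be a multiple of $l$. Consider the triples of words of length $r$ that are concatenations of words of $\Lambda$, with the second and third words beginning differently. There are at most $e^{3Hr}$ such triples $\tau$. Extend each in any way to an infinite triple, with function $\Delta_\tau$, and put
$$Z_\tau=\{\theta\in B:|\Delta_\tau(\theta)|\le K\lambda^r\}.$$

If $\theta\in E_\Lambda$, then (3.3) and Lemma 3 show that $\theta$ belongs to at least $e^{3(H-2\sigma)r}$ of the sets $Z_\tau$, for all large $r$. On the other hand, each $Z_\tau$ meets $O(r\rho_r^{1-p})$ grid cubes of side $\rho_r=(K\lambda^r)^\alpha$. The number of cubes meeting at least $e^{3(H-2\sigma)r}$ of these sets is consequently
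$$O\bigl(r\,e^{6\sigma r}\rho_r^{1-p}\bigr).\tag{3.5}$$
The unknown entropy $H$ has canceled.

Divide $E_\Lambda$ into countably many parts according to how large $r$ must be. By (3.5), each part has Hausdorff dimension at most
$$p-1+\frac{6\sigma}{\alpha\log(1/\lambda)}.$$
The same bound holds for the union over $\Lambda$. Now let $\sigma\to0$. ∎

**THEOREM 1.** *For a separating family, every $\theta$ outside a relatively closed set of Hausdorff dimension at most $p-1$ has the following property. There are a neighborhood of $\theta$ and a finite set $\mathcal S$ of eventually periodic sequences such that, throughout this neighborhood, every best sequence for every probability vector belongs to $\mathcal S$.*

*Proof.* The property defines an open set. By Lemma 4, it is enough to establish it when $Y(\theta)$ has no fork.

(i) There is an $l$ such that, in $Y(\theta)$, any $l$ consecutive letters determine the next one. Otherwise there would be pairs in $Y(\theta)$ agreeing at times $-l,\dots,0$ and differing at time 1, with $l$ arbitrarily large. A limit of these pairs would give a fork.

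(ii) There are a neighborhood of $\theta$ and a time $t_0$ such that, in any best sequence for a parameter in this neighborhood, every word of length $l+1$ beginning after $t_0$ occurs in $Y(\theta)$.

Otherwise, take parameters $\theta_j\to\theta$ and best sequences with a forbidden word at times $t_j\to\infty$. Shift these words to the origin and pass to a limit $\omega\in U^{\mathbb Z}$. Each tail of a best sequence is best for the probability vector produced by its prefix. By Lemma 1, these vectors converge to those determined by the corresponding pasts of $\omega$. Continuity of (3.1) gives $\omega\in Y(\theta)$, a contradiction.

By (i) and (ii), a best sequence is generated from its first $t_0+l$ letters by one fixed rule with memory $l$. There are finitely many such sequences, and all are eventually periodic. ∎

## 4. OPTIMAL BEHAVIOR OF FINITE AUTOMATA

We now return to the environment of Definition 1.

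**THEOREM 2.** *Suppose that $\min(n_0,n_1)=1$. There is a closed set $Z$ of environments, of Hausdorff dimension at most $N-1$, with the following property. For each $C\notin Z$, one finite deterministic automaton is optimal against every environment in some neighborhood of $C$.*

*Proof.* The environments with a zero entry form a set of dimension $N-1$, so assume that all entries are positive. Let $t_*$ be a state which is alone in its class. Let $M_u$ be the restriction of $P(u)$ to the other $n-1$ states, and let $\nu_u$ be the row of transition probabilities from $t_*$ to these states. The pairs $(M_u,\nu_u)$ are free coordinates for $C$.

(i) Take $\theta=(M_u)_{u\in U}$, ranging over all positive matrices with row sums less than 1, and take $c_u=\mathbf1$. This family is separating. Indeed, given $\xi_1\ne\xi_1'$, let all row sums of $M_{\xi_1}$ be $1/2$ and all other row sums be $1/8$. Then every entry of $v(\xi)$ is at least $3/2$, and every entry of $v(\xi')$ is at most $5/4$. The family with $c_u=-\mathbf 1$ is separating as well. Thus Theorem 1 applies both to maximizing and to minimizing $b\,v(\xi)$.

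(ii) Starting at $t_*$, the input sequence $u\xi$ gives the expected return time
$$L(u,\xi)=1+\nu_uv(\xi).\tag{4.1}$$
Let $L_*$ be the maximum of (4.1) if $t_*$ is a penalty state, and its minimum otherwise.

Consider any strategy and fix its private random choices. The outputs between two visits to $t_*$ are all equal. Hence the inputs used between them follow a sequence determined at the first visit, and the conditional mean return time is a value of (4.1). The return times have uniformly geometric tails. The strong law for martingale differences and Fatou's lemma give
$$M(A,C)\ge\begin{cases}1/L_*,&g(t_*)=1,\\ 1-1/L_*,&g(t_*)=0.\end{cases}$$
Equality holds for the strategy which restarts an extremal sequence $u\xi$ at every visit to $t_*$.

(iii) Outside the exceptional set of Theorem 1, this sequence is eventually periodic. It is then produced by an automaton whose states form a path leading into a cycle. The automaton returns to its first state on the output $g(t_*)$, and advances on the other output. Adding the coordinates $\nu_u$ leaves the exceptional set with codimension at least one.

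For eventually periodic $\xi$, (4.1) is a rational function of $C$. Remove the countably many proper algebraic sets on which two nonidentical functions of this kind agree. Near any remaining environment only finitely many sequences compete, and the same one stays extremal. The environments with the asserted property form an open set. Its complement $Z$ has dimension at most $N-1$. ∎

Theorem 1 also applies when no output is observed.

**Corollary 1.** *Fix any positive stochastic matrices $P(u)$. For a discount factor $\gamma\in(0,1)$ and reward vectors $c_u$, consider maximizing*
$$\sum_{t\ge1}\gamma^{t-1}\,bP(\xi_1)\cdots P(\xi_{t-1})c_{\xi_t}.$$
*For $(\gamma,c)$ outside a set of Hausdorff codimension at least one, the optimal sequences for all initial distributions $b$ form a finite set of eventually periodic sequences. In particular, the optimal value is piecewise linear in $b$, with finitely many pieces.*

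*Proof.* Put $M_u=\gamma P(u)$. To check separation, take $\gamma<1/2$, $c_{\xi_1}=\mathbf1$, and all other $c_u=0$. ∎

**Remark.** For rational data outside the exceptional set of Theorem 1, the optimal sequences can be found by a terminating procedure. Enumerate finite sets $\mathcal S$ of eventually periodic sequences, and test by linear programming whether
$$\max_{\xi\in\mathcal S}b\,v(\xi)\ge\max_{u\in U,\ \xi\in\mathcal S}b\,v(u\xi)\quad\text{for all }b\ge0.$$
By iteration, this inequality certifies that $\mathcal S$ contains a best sequence for every $b$. Theorem 1 guarantees that some set passes the test.

**EXAMPLE.** Exceptions to Theorem 2 occur already for $n=3$. Let states 1 and 2 be penalty states. The input $u\in\{1,2\}$ moves state $u$ to the nonpenalty state 3 with probability $q_u\in(0,1)$, and otherwise leaves a penalty state unchanged. State 3 moves to 1 or 2 with equal probabilities.

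This is a repeated search for an object in two boxes. By Matula's theorem [6], an eventually periodic optimal search exists only if $\log(1-q_1)/\log(1-q_2)$ is rational. Thus almost no member of this family has an optimal finite deterministic automaton, although almost every perturbation of it has one.

## 5. ENVIRONMENTS WITHOUT AN OPTIMAL FINITE AUTOMATON

Assume now that $n_0,n_1\ge2$. A *letter* is a pair $a=(u,x)$ of an input and an output. Let $M_a$ be $P(u)$ with the columns outside $T_x$ replaced by zeros. If $b$ is the conditional distribution of the present state, then $F_a(b)$ in (2.1) is that of the next state.

We first recall the optimality equation [3], with the uniformity needed below.

**LEMMA 5.** *If all transition probabilities are at least $\kappa>0$, there are a number $V$ and a concave function $W$ such that*
$$V+W(b)=\min_uQ(b,u),\qquad Q(b,u)=bP(u)g+\sum_x(bM_{u,x}\mathbf1)\,W(F_{u,x}b).\tag{5.1}$$
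*For fixed $n$, the size and the Lipschitz constant of $W$ are bounded in terms of $\kappa$.*

*Proof.* Let $V_\gamma$ be the least discounted penalty, a concave function of $b$, and put $W_\gamma=V_\gamma-\min V_\gamma$. At a minimizing $b$, with an optimal input $u$, the discounted optimality equation gives
$$\gamma\sum_x(bM_{u,x}\mathbf1)\,W_\gamma(F_{u,x}b)\le1.$$
Each weight $bM_{u,x}\mathbf1$, and each entry of $F_{u,x}b$ on $T_x$, is at least $\kappa$. Concavity and $W_\gamma\ge0$ imply $W_\gamma\le1/(\gamma\kappa^2)$ for all distributions supported on $T_x$.

Hence $W_\gamma$ is uniformly Lipschitz on those distributions whose entries on $T_x$ are at least $\kappa$. The optimality equation extends both bounds to the whole simplex. Let $\gamma\to1$ along a convergent subsequence. ∎

Fix one such $W$ for each environment. Summing (5.1) shows that the expected number of penalties in $t$ trials is
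$$tV+O(1)+E\sum_{j<t}\Bigl[Q(b_j,u_{j+1})-\min_uQ(b_j,u)\Bigr],\tag{5.2}$$
where $b_j$ is the conditional distribution at time $j$. Thus $V$ is the optimal ratio.

We shall perturb a switching environment $C^*$ of the kind considered in [1]. Give each state a sign $s=\pm1$, with both signs occurring in each $T_x$, and name two of the inputs $+1$ and $-1$. For these inputs put $y=u(1-2x)$. From a state of sign $s$, the environment $C^*$ moves as follows.

1. For $u=\pm1$, the output $x$ has probability $(1+\eta sy)/2$, where $\eta>0$ is small. Any other input gives a penalty with probability $3/4$.
2. Independently, the sign is retained with probability $7/8$.
3. The new state is uniform among those having the chosen output and sign.

Let $m(b)$ be the mean sign under $b$, and put $z(b)=m(b)/\eta$. Let $o_x+me_x$ be the distribution on $T_x$ which is uniform on each sign class and has mean sign $m$. Then $m(e_x)=|e_x|=1$. In $C^*$, for $u=\pm1$,
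$$F_a(b)=o_x+f_y(m(b))\,e_x,\qquad f_y(m)=\frac34\cdot\frac{m+\eta y}{1+\eta ym}.\tag{5.3}$$
For the other inputs, $f_y(m)$ is replaced by $3m/4$.

Put $\delta=1/100$. Choose $\eta$ sufficiently small and transcendental, and put $\epsilon=\eta\delta/5000$. No nonempty composition of the maps $f_{\pm1}$ sends 0 to 0. Indeed, its value at 0 is a rational function of $\eta$ over $\mathbb Q$, whose derivative at $\eta=0$ is $\sum_{i=1}^t\pm(3/4)^i\ne0$. Finally, put
$$D(b)=Q(b,+1)-Q(b,-1),\qquad \mathcal K=\{d\ne0:\ d\mathbf1=0,\ m(d)\ge|d|/2\}.$$

**LEMMA 6.** *There are a complex ball $\mathcal B$ about $C^*$, with real part $O$, and a bounded convex complex neighborhood $\Omega$ of the simplex, such that the following hold.*

*(a) For $C\in\mathcal B$, each $F_a$ maps $\Omega$ into itself. Its derivative has the form $d\mapsto\beta\,m(d)e_x+R(d)$, where $|\beta-3/4|\le1/10$ and $\|R\|\le\epsilon$. For real data, $\beta$ is real. In particular, the maps are contractions, and the limits $b_C(\zeta)$ exist and are holomorphic.*

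*(b) For $C\in O$, inputs $\pm1$ and $|z(b)|\le4$,*
$$\bigl|z(F_ab)-\tfrac34(z(b)+y)\bigr|\le\delta/500.$$
*Also, $|z(b_C(\zeta))|\le4$ if all inputs in $\zeta$ are $\pm1$.*

*(c) For $C\in O$, only the inputs $\pm1$ minimize $Q(b,\cdot)$, and $D(b)$ has the sign of $-z(b)$ whenever $|z(b)|\ge\delta/500$.*

*(d) For $C\in O$, if $D(b)=0$ and $b'-b\in\pm\mathcal K$, then $\pm D(b')<0$.*

*Proof.* For small $\eta$ we have $0.7\le f_y'\le0.8$ on $[-1,1]$, and hence $|f_y(m)|\le0.75\eta+0.8|m|$. Statements (a) and (b) follow from (5.3) by continuity.

For (c) and (d), it suffices to show that every sequence $C_j\to C^*$ has a subsequence on which they hold. By Lemma 5, we may assume that $W_j$ converges uniformly to a concave solution $W$ of (5.1) for $C^*$. This solution depends only on $m$. By Jensen's inequality, inputs other than $\pm1$ are strictly worse. Therefore
$$V+W(m)=\frac{1-\eta|m|}2+\sum_y\frac{1+\eta ym}2\,W(f_y(m)),\tag{5.4}$$
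and $D_j\to-\eta m$ uniformly. This proves (c).

Let $J(m)$ be the size of the jump of $W'$ at $m$. It is bounded on $[-3/4,3/4]$. For $m\ne0$, (5.4) gives $J(m)\le0.8\max_yJ(f_y(m))$. The forward images of 0 form an invariant set which omits 0, so $J$ vanishes on it. Thus $W$ is differentiable at $f_{\pm1}(0)$.

When concave functions converge, their supergradients near an interior point of differentiability of the limit approach its gradient there. Apply this at the points $o_x+f_y(0)e_x$ in (5.1). We obtain $\delta_0>0$ such that, for large $j$, the function $D_j+\eta m$ has Lipschitz constant at most $\eta/4$ on $\{|m(b)|\le\delta_0\}$.

Suppose now that $D_j(b)=0$ and $b'-b\in\mathcal K$. For large $j$ we have $|m(b)|<\delta_0$. If $|m(b')|\le\delta_0$, the Lipschitz bound gives $D_j(b')<0$. Otherwise $m(b')>\delta_0$, and uniform convergence gives the same conclusion. The case of $-\mathcal K$ is symmetric. ∎

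For $C\in O$, write $d=b'-b$ and $d^+=F_ab'-F_ab$. By (a), $d^+$ differs from $\beta\,m(d)e_x$ by at most $\epsilon|d|$, for some $\beta$ as in (a). For $d\ne0$, it follows that $d^+\in\mathcal K$ as soon as $\beta\,m(d)\ge3\epsilon|d|$. Consequently,
$$d\in\mathcal K\ \text{ or }\ z(b')-z(b)\ge\delta/250\quad\Longrightarrow\quad d^+\in\mathcal K,\tag{5.5}$$
$$d^+\notin\pm\mathcal K\quad\Longrightarrow\quad|d^+|\le4\epsilon|d|.\tag{5.6}$$

Let $\Gamma$ be a closed, strongly connected part of the transition graph of a finite automaton. Its edges are labeled by letters, and from each vertex there is an edge for each output. Let $E_\Gamma$ consist of those $C\in O$ with the following property: for every left-infinite path in $\Gamma$, with label $\zeta$, the input at its last vertex minimizes $Q(b_C(\zeta),\cdot)$.

**LEMMA 7.** *Suppose that $E_\Gamma$ is nonempty. For infinitely many $r$, there are a word $w_r$ of length $r$ and left-infinite sequences $\zeta^r,\tilde\zeta^r$, ending in $(+1,1)$ and $(-1,1)$ respectively, such that*
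$$D\bigl(b_C(\zeta^rw_r)\bigr)=D\bigl(b_C(\tilde\zeta^rw_r)\bigr)=0\quad\text{for every }C\in E_\Gamma.\tag{5.7}$$

*Proof.* Fix $C_0\in E_\Gamma$ and work in this environment until the last step. By (c), all inputs in $\Gamma$ are $\pm1$.

(i) Say that a word $w$ has a *cut* at $z$ if $D(F_wb)=0$ for some $b$ with $z(b)=z$. In that case
$$D(F_wb')\text{ has the sign of }z-z(b')\quad\text{whenever }|z(b')-z|\ge\delta/250.\tag{5.8}$$
For the empty word this follows from (c). For other words it follows from (5.5) and (d).

The empty word has a cut $z_0$ with $|z_0|<\delta/500$. Suppose that $w$ has a cut at $z$ with $|z|\le2.1$, and that $a$ is a letter with input $\pm1$ and value $y$. By (b), (5.8) and the intermediate value theorem, $aw$ has a cut within $\delta/100$ of $4z/3-y$.

(ii) We build words $w_{r+1}=a_{r+1}w_r$ with cuts $z_{r+1}$. Choose $y$ as follows:

- either sign, if $|z_r|<3/4-\delta$;
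- the sign of $-z_r$, if $\bigl||z_r|-3/4\bigr|\le\delta$;
- the sign of $z_r$, otherwise.

Take for $a_{r+1}$ the letter with this value of $y$ whose input is the sign of $4z_r/3-y$. By induction, $\delta\le|z_r|\le2.1$ for $r\ge1$, and the input of $a_r$ is the sign of $z_r$.

The first case occurs infinitely often. In the third case, $|z_r|$ decreases by at least $0.29$. After the second case, its next four values are within $4\delta$ of $2,\ 5/3,\ 11/9,\ 17/27$. In the first case, the two available letters are $(+1,1)$ and $(-1,1)$. It therefore suffices to prove that every sequence $\zeta=\cdots a_2a_1$ built by these rules satisfies $D(b_C(\zeta))=0$ on $E_\Gamma$.

(iii) Every number in $[-3,3]$ has the form $\sum_{i\ge1}\pm(3/4)^i$. A path in $\Gamma$ can be extended with any prescribed values of $y$. Hence, by (b), the numbers $z(b_{C_0}(\zeta'))$ for labels $\zeta'$ of left-infinite paths come within $\delta/10$ of every point of $[-3,3]$.

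Choose two paths for which this number is within $\delta/10$ of $z_r+\delta/2$ and of $z_r-\delta/2$. Extend them with the values of $y$ occurring in $w_r$. By (b), their successive positions stay within $0.6\delta$ of $z_r,z_{r-1},\dots,z_1$. By (c), their inputs are forced to be those of $w_r$, so both labels end in $w_r$. By (5.8), the last vertex of the first path prescribes $+1$, and that of the second prescribes $-1$.

These are paths of $\Gamma$, which does not depend on $C$. For any $C\in E_\Gamma$, the function $D$ is therefore nonpositive at the distribution determined by the first path, and nonnegative at that determined by the second. Both distributions tend to $b_C(\zeta)$ as $r\to\infty$. Thus $D(b_C(\zeta))=0$. ∎

**THEOREM 3.** *Suppose that $n_0,n_1\ge2$. For almost every environment in the nonempty open set $O$, no finite automaton, deterministic or probabilistic, is optimal.*

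*Proof.* (i) Suppose that a finite automaton is optimal against $C\in O$. Let $\Gamma$ be a closed, strongly connected part of its graph which it reaches with positive probability. Both outputs always have conditional probabilities bounded away from zero, so every finite path in $\Gamma$ is traversed with positive mean frequency.

If $C\notin E_\Gamma$, then by (a) a sufficiently long finite path forces a summand of (5.2) to exceed a fixed positive number. This contradicts optimality. Hence $C\in E_\Gamma$. There are countably many graphs, so it remains to show that each nonempty $E_\Gamma$ has measure zero.

(ii) With the notation of Lemma 7, put $d_0=b_C(\zeta^r)-b_C(\tilde\zeta^r)$. Let $d_1,\dots,d_r$ be the successive differences obtained by applying the letters of $w_r$ to both distributions. If $C\in E_\Gamma$, then (5.7) and (d) give $d_r\notin\pm\mathcal K$. By (5.5), no $d_j$ lies in $\pm\mathcal K$. Thus (5.6) gives
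$$|d_r|\le2(4\epsilon)^r\quad\text{on }E_\Gamma.\tag{5.9}$$

For $C\in\mathcal B$, write $d_j=L_jd_{j-1}$, where $L_j$ is the mean derivative of the relevant $F_a$ along the segment between the two points. The operators $L_j$ are holomorphic in $C$ and have the form given in (a). If $\|\phi\|\le1/10$, this form implies
$$(m+\phi)\circ L_j=\beta'(m+\phi'),\qquad|\beta'|\ge\tfrac12,\quad\|\phi'\|\le2\epsilon\le\tfrac1{10}.$$
Hence $\ell=m\circ L_r\circ\cdots\circ L_1$ equals $\beta''(m+\phi)$, with $|\beta''|\ge2^{-r}$ and $\|\phi\|\le1/10$. The functions
$$\Phi_r(C)=\frac{\ell(d_0)}{\ell(e_1)}=\frac{m(d_r)}{\ell(e_1)}$$
are therefore holomorphic and uniformly bounded on $\mathcal B$. By (5.9), they tend to zero on $E_\Gamma$.

By Montel's theorem, we may pass to a subsequence along which $\Phi_r\to\Phi$, $\zeta^r\to\zeta$ and $\tilde\zeta^r\to\tilde\zeta$. The holomorphic function $\Phi$ vanishes on $E_\Gamma$.

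(iii) It remains to show that $\Phi$ is not identically zero. Consider the positive environments in which $P(u)_{ij}$ depends only on $u$ and on the outputs and signs of $i$ and $j$. They form a convex family containing $C^*$. In this family, for $b$ supported on a given $T_x$, the number $m(F_ab)$ depends only on $m(b)$. Thus $\ell$ is a multiple of $m$ on zero-sum vectors supported on $T_1$, and
$$\Phi(C)=m(b_C(\zeta))-m(b_C(\tilde\zeta)).$$

The right side is analytic on the whole family, by Lemma 1 applied to the positive $2\times2$ blocks between sign classes. The last letters of $\zeta$ and $\tilde\zeta$ are $(+1,1)$ and $(-1,1)$. The right side is therefore nonzero when each $P(u)$ has identical rows and the inputs $\pm1$ give different conditional mean signs on $T_1$. So it cannot vanish identically near $C^*$.

Hence $E_\Gamma$ lies in the zero set of a nonzero analytic function, and has measure zero. ∎

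**Corollary 2.** *Almost every environment with given $U$, $T$ and $g$ admits an optimal finite automaton if and only if $\min(n_0,n_1)=1$. In particular, this holds for every output function on $n$ states if and only if $n\le3$.*

*Proof.* Combine Theorems 2 and 3. ∎

## 6. CONCLUSION

Whether finite memory suffices for exact optimality in almost every environment is decided by the output function alone. If one output identifies a state, a deterministic automaton consisting of a path, a cycle and a reset is almost always optimal. If neither output does, every finite automaton is strictly suboptimal on a set of environments of positive measure.

The proof gives no bound on the size of the optimal automaton, and the distribution of this size remains to be found. It also remains open whether Corollary 1 has a counterpart for the undiscounted average reward, where no reset is available.
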